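\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cI}{\mathcal I}

\title{Sharp thresholds for non-area-specific adjustment factors and priors to give valid empirical Bayes confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusted likelihood intervals and credible intervals for small area means are usually justified by expansions that hold for a fixed model variance $A>0$ and break down as $A$ approaches zero. We determine which of these intervals keep their level over the whole parameter space of the Fay--Herriot model. Suppose that the adjustment factor, or the prior density, behaves like $A^k$ at zero. The worst-case coverage of the plug-in interval tends to the nominal level if and only if $k\ge(1+z^2)/4$, where $z$ is the normal critical value. The exponent in Hirose's non-area-specific factor is thus exactly the smallest safe one. For credible intervals the necessary and sufficient condition is $k\ge1$ at every level, so the flat, Jeffreys and half-Cauchy priors all fail. We also find the critical exponents above which there is no under-coverage at all once the residual degrees of freedom are large enough. In particular, the single prior $A^2\,dA$, or the single factor $A^3$ at the usual levels, then gives at least nominal coverage for every area, every linear aggregate and every $A\ge0$. No condition is placed on the leverages or on the number of covariates. The main step is an exact inequality for a normal mean restricted to a half-line.
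\end{abstract}

\section{Introduction}

Small area methods shorten the intervals available from a survey by pooling information across areas. The basic model for this purpose is that of Fay and Herriot (1979): independently for $i=1,\ldots,m$,
\begin{equation}\label{FH}
\text{Level 1: } y_i\mid\theta_i\sim N(\theta_i,D_i);\qquad
\text{Level 2: } \theta_i\sim N(x_i'\beta,A).
\end{equation}
The $D_i$ are known, and $\beta\in\mathbb R^p$ and $A\ge0$ are unknown. Write $X=(x_1,\ldots,x_m)'$, $D=\mathrm{diag}(D_i)$, $V=\mathrm{diag}(A+D_i)$ and $P=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}$. Let $h_i=x_i'(X'X)^{-1}x_i$ be the leverage of area $i$, and put $n=m-p$.

Our target is a linear combination $c'\theta$ with $c\ne0$, such as an area mean, a difference between areas or a regional total. Its best linear unbiased predictor and the mean squared error of that predictor are
\[
c'\hat\theta(A)=c'(y-DPy),\qquad G_c(A)=c'(D-DPD)c .
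\]
For area $i$, $G_c$ is the familiar $g_{1i}+g_{2i}$, where $g_{1i}=AB_i$, $g_{2i}=B_i^2x_i'(X'V^{-1}X)^{-1}x_i$ and $B_i=D_i/(A+D_i)$.

Let $L_{RE}(A)=|V|^{-1/2}|X'V^{-1}X|^{-1/2}\exp(-y'Py/2)$ be the residual likelihood, and let $z$ be the upper $\alpha/2$ point of $N(0,1)$, where $0<\alpha<1$. A weight function $\tilde L(A)$ can be used in two ways. As an \emph{adjustment factor}, it gives a maximizer $\hat A$ of $\tilde L(A)L_{RE}(A)$ and the plug-in interval
\[
I^{EB}:\quad c'\hat\theta(\hat A)\pm z\sqrt{G_c(\hat A)} .
\]
As a \emph{prior}, $\tilde L(A)\,d\beta\,dA$, it gives the equal-tailed $1-\alpha$ credible interval for $c'\theta$, which we call $I^{HB}$. Following Morris (1983), we regard an interval as an empirical Bayes confidence interval if it covers its target with probability at least $1-\alpha$ under (\ref{FH}), for \emph{every} $(\beta,A)$.

Much of the theory concerns a weaker property, namely a small coverage error at a fixed $A>0$. Chatterjee et al.\ (2008) and Diao et al.\ (2014) obtained second-order accuracy by calibration. Yoshimori and Lahiri (2014) obtained it from an area-specific adjustment factor. Hirose (2017) showed that one part of that factor, $A^{(1+z^2)/4}$, serves all areas when the variance estimate is suitably modified. On the Bayesian side, Datta et al.\ (2000) found the quantile matching prior for equal $D_i$. For unequal $D_i$, Datta et al.\ (2005) and Sen et al.\ (2025) derived area-specific matching priors. Morris and Tang (2011) recommended the flat prior, and reported numerical evaluations in which intervals based on an approximation to its posterior meet their nominal level.

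The expansions behind the second-order results are in powers of $1/(mA^2)$ when $A$ is small. They give no information when $A$ is of order $m^{-1/2}$, which is where pooling gains most and where the adjustment or prior matters most. Guaranteed coverage is available from other constructions (Burris and Hoff 2020; Syring et al.\ 2022; Nguyen and Gupta 2023), but these do not say whether $I^{EB}$ and $I^{HB}$ are valid. Work on parameters near a boundary, including Marchand and Strawderman (2006), Bochkina and Green (2014) and Ekvall and Bottai (2025), concerns inference for the restricted parameter itself. Here that parameter is the variance of the quantity to be covered.

In this paper we characterize the adjustment factors and priors that give valid intervals. As a consequence we obtain, for all sufficiently large $n$, intervals with the following properties.

\medskip\noindent{\bf Desired properties}
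\begin{description}
\item[(i)] Coverage is at least $1-\alpha$ for all $\beta$ and all $A\ge0$, with no error term;
\item[(ii)] The interval improves on the direct interval $c'y\pm z\sqrt{c'Dc}$, in length for $I^{EB}$ and in expected length for $I^{HB}$;
\item[(iii)] One estimate of $A$, or one posterior distribution, serves all areas and aggregates;
\item[(iv)] The leverages and the number of covariates are unrestricted.
\end{description}

\noindent{\bf Regularity conditions}
\begin{description}
\item[R1] $X$ has rank $p$, with $1\le p<m$;
\item[R2] $D_L\le D_i\le D_U$ for fixed positive constants $D_L,D_U$, whose ratio is $R=D_U/D_L$;
\item[R3] $\tilde L$ does not depend on $y$ and is positive and continuously differentiable on $(0,\infty)$. The function $k(A)=A\tilde L'(A)/\tilde L(A)$ is bounded and has a limit $k$ as $A\downarrow0$. We require $k>0$ for $I^{EB}$ and $k>-1$ for $I^{HB}$.
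\end{description}
We call $k$ the \emph{order} of $\tilde L$. The weight may depend on the design $(X,D)$ and on the target, provided that $k$ is fixed and the bound and the convergence in R3 are uniform. When $n>2\sup_Ak(A)+2$, the estimate $\hat A>0$ exists and the posterior is proper. If there are several maximizers, any measurable choice may be used.

\section{Thresholds for validity}

Let $\mathcal C_n$ be the infimum of the coverage probability over all designs that satisfy R1--R2 with $m-p=n$, all $c\ne0$, all $\beta$ and all $A\ge0$. We call an interval \emph{asymptotically valid} if $\liminf_{n\to\infty}\mathcal C_n\ge1-\alpha$. Define
\[
k_0=\frac{1+z^2}{4}\quad\text{for }I^{EB},\qquad k_0=1\quad\text{for }I^{HB}.
\]

\begin{thm}\label{t1}
Under R1--R3, for every $\alpha\in(0,1)$, each of $I^{EB}$ and $I^{HB}$ is asymptotically valid if and only if $k\ge k_0$.

If $k<k_0$, there is a constant $\alpha'>\alpha$ with the following property. For every sequence of designs with $n\to\infty$ and every choice of areas with $h_i=o(n^{-1/2})$, the coverage of $\theta_i$ tends to $1-\alpha'$ along some sequence of values $A$ of order $n^{-1/2}$.
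\end{thm}

The results of this section are proved in Appendix A. Below the threshold the failure does not vanish as areas are added, and it occurs even with equal $D_i$ and a common mean. The case $k=k_0$ is the delicate one, and it contains the second-order methods.

\begin{col}\label{c1}
Assume R1--R2.
\begin{enumerate}
\item[(a)] The intervals $I_i^{NAS0}$, $I_i^{(c)}$ and $I_i^{NAS}$ of Hirose (2017) are asymptotically valid for area means at every level, whatever the leverages. The factor $A^{(1+z^2)/4}$ in $I_i^{NAS0}$ cannot be replaced by a smaller positive power of $A$.
\item[(b)] With the factor $\tilde L(A)=A$ used by Li and Lahiri (2010) and Morris and Tang (2011), $I^{EB}$ is asymptotically valid if and only if $z^2\le3$. It is therefore asymptotically valid at 90\% but not at 95\%.
\item[(c)] At every level, $I^{HB}$ fails to be asymptotically valid under the flat prior, the Jeffreys prior $\{\mathrm{tr}(P^2)\}^{1/2}$, the prior $(A+D_i)^2\mathrm{tr}(V^{-2})$ of Datta et al.\ (2005), and the uniform and half-Cauchy priors on $\sqrt A$ (Gelman 2006).
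\item[(d)] At every level, $I^{HB}$ is asymptotically valid under the prior $A(A+D_i)\mathrm{tr}(V^{-2})$ of Sen et al.\ (2025). This holds for all targets, although the prior was designed for area $i$.
\end{enumerate}
\end{col}

We next remove the limit from the coverage statement. Define
\[
k_1=\max\Big\{2,\frac{1+z^2}{4}\Big\}\quad\text{for }I^{EB},\qquad
k_1=\begin{cases}1,&R\le2,\\[2pt] 1+\dfrac{(\sqrt R-\sqrt2)^2}{R-1},&R>2,\end{cases}\quad\text{for }I^{HB}.
\]

\begin{thm}\label{t2}
Assume R1--R3 with $\tilde L(A)=A^k$.
\begin{enumerate}
\item[(1)] If $k>k_1$, there is $n_0=n_0(k,\alpha,R)$ such that $\mathcal C_n\ge1-\alpha$ for all $n\ge n_0$. One $n_0$ serves any compact set of values $\alpha\in(0,1)$ on which $k>k_1$.
\item[(2)] If $k<k_1$, then $\mathcal C_n<1-\alpha$ for all large $n$. The under-coverage occurs for a single area in a model with a common mean.
\end{enumerate}
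\end{thm}

For $I^{HB}$ we have $k_1<2$, and $k_1\to2$ as $R\to\infty$. For $I^{EB}$ we have $k_1<3$ whenever $z^2<11$. These two facts give the following.

\begin{col}\label{c2}
For each $R$ and each $\alpha_0\in(0,1/2)$ there is $n_0$ such that the following intervals have coverage at least $1-\alpha$ for all designs with $m-p\ge n_0$, all targets, all $(\beta,A)$ and all $\alpha\in[\alpha_0,1-\alpha_0]$:
\begin{enumerate}
\item[(a)] $I^{HB}$ with the prior $A^2\,d\beta\,dA$;
\item[(b)] $I^{EB}$ with the factor $A^3$, provided that $\alpha\ge0.001$.
\end{enumerate}
In (a), no smaller power of $A$ works for every $R$.
\end{col}

The interval $I^{EB}$ is shorter than the direct interval for every sample, because $G_c<c'Dc$. The only exception arises when $Dc$ lies in the column space of $X$, which for an area means $h_i=1$. Both of our intervals then coincide with the direct one. The next result shows that validity costs little in length.

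\begin{thm}\label{t3}
Assume R1--R2 and $\tilde L(A)=A^k$ with $k>0$. There is a constant $C$ such that, for all large $n$ and all designs, targets and $(\beta,A)$, the expected length of either interval is at most
\[
2z\sqrt{G_c(A^+)},\qquad A^+=A+C\min\Big\{\frac{1+A}{\sqrt n},\ \frac{(1+A)^2}{nA}\Big\}.
\]
\end{thm}

The bound is the length of the interval that one would use if the variance were known to be $A^+$. Apart from the exception just noted, it is less than the direct length. At a fixed $A>0$ it exceeds the known-variance length by a factor $1+O(n^{-1})$. The intervals of Corollary \ref{c2} therefore have properties (i)--(iv).

\begin{remark}
The proofs of Theorems \ref{t1}--\ref{t3} apply unchanged to correlated sampling errors, when $D$ is a known covariance matrix with eigenvalues in $[D_L,D_U]$. Also, by symmetry each interval misses equally often on its two sides, so each endpoint of a valid interval is a valid one-sided bound of level $1-\alpha/2$.
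\end{remark}

\section{Coverage near zero model variance}

When $A$ is of order $n^{-1/2}$, the problem reduces to the following one. Let $N$ and $Z$ be independent standard normal variables, with density $\phi$ and distribution function $\Phi$. We observe $x=a+N$, where $a\ge0$ is unknown, and we wish to cover $\sqrt{a+\gamma}\,Z$. Here $a$ is the rescaled model variance, and the known constant $\gamma\ge0$ is the contribution of leverage.

The weight $\tilde L$ enters only through a distribution $\nu_x$ on $(0,\infty)$. For $I^{EB}$, $\nu_x$ is the point mass at
\[
\hat a_k(x)=\tfrac12\big(x+\sqrt{x^2+4k}\big).
\]
For $I^{HB}$, $\nu_x$ has density proportional to $t^k\phi(t-x)$. Let $Q_\gamma(x)$ be the $1-\alpha$ quantile of $(t+\gamma)Z^2$ when $t\sim\nu_x$ independently of $Z$. The limiting interval is $\pm\sqrt{Q_\gamma(x)}$, and its coverage is
\[
\Gamma(a,\gamma)=\Pr\{(a+\gamma)Z^2\le Q_\gamma(a+N)\}.
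\]

\begin{thm}\label{t4}
For both intervals and every $\alpha\in(0,1)$:
\begin{enumerate}
\item[(1)] if $k\ge k_0$, then $\Gamma(a,\gamma)>1-\alpha$ for all $a\ge0$ and $\gamma\ge0$;
\item[(2)] for every $k$ allowed by R3, $\Gamma(a,0)=1-\alpha+z\phi(z)(k-k_0)a^{-2}+o(a^{-2})$ as $a\to\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix B. Part (2) corresponds to the usual second-order calculation. At $k=k_0$ its leading term vanishes, so part (1) requires an exact argument. We compare both intervals with the curve
\begin{equation}\label{env}
Q(x)=\max_{t\ge0}\ z^2t\Big\{1-\frac{(t-x)^2}{1+z^2}\Big\}.
\end{equation}
This curve lies below the squared half-lengths of both intervals, and yet its own coverage decreases strictly to $1-\alpha$ as $a$ increases.

\section{Conclusion and Discussion}

Whether an adjustment factor or a prior gives asymptotically valid intervals in the Fay--Herriot model depends on one number, its order at zero. The exponent $(1+z^2)/4$, originally chosen to cancel a second-order term at fixed $A$, is also the exact boundary for validity over all $A\ge0$. Integrating over $A$ in place of maximizing moves the boundary to $1$ and removes its dependence on the level. Above the second thresholds $k_1$, a single fit gives confidence intervals in Morris's sense for all areas and aggregates, once $n$ is large enough.

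Our argument does not give a numerical value for $n_0$, and Theorem \ref{t2} leaves the case $k=k_1$ open. We have not evaluated the shortfall $\alpha'-\alpha$ numerically. It may be modest for some of the priors in Corollary \ref{c1}(c), and it does not conflict with good coverage at small $m$.

\appendix
\section{Proofs of Theorems \ref{t1}--\ref{t3}}

Constants denoted by $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\alpha$, $D_L$, $D_U$ and the bounds in R3. They are uniform for $\alpha$ in compact subsets of $(0,1)$. Throughout, $A$ is the true variance and $t$ is a candidate value.

\subsection{Canonical form}

Choose an $m\times n$ matrix $K$ with $K'K=I_n$, $K'X=0$ and $K'DK=\mathrm{diag}(d_j)$, where $D_L\le d_1\le\cdots\le d_n\le D_U$. The components of $r=K'y$ are independent $N(0,A+d_j)$. Their likelihood is proportional to $L_{RE}$, and $P=K\,\mathrm{diag}\{(A+d_j)^{-1}\}K'$.

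Scale $c$ so that $c'Dc=1$. Covering $c'\theta$ is the same as covering $T=c'(y-\theta)\sim N(0,1)$. Put $w_j=(K'Dc)_j/\sqrt{d_j}$ and $\omega=\sum w_j^2$. The $w_j$ are the covariances of $T$ with the independent standard normal variables $\{K'(y-\theta)\}_j/\sqrt{d_j}$, so $\omega\le1$. Given $r$, the law of $T$ is $N(\mu(A),v(A))$, where
\[
\mu(t)=\sum_j\frac{w_j\sqrt{d_j}\,r_j}{t+d_j},\qquad
v(t)=1-\omega+\sum_j\frac{w_j^2t}{t+d_j}.
\]
Moreover $c'\hat\theta(t)=c'y-\mu(t)$ and $G_c(t)=v(t)$. Under the flat prior on $\beta$, $N(\mu(t),v(t))$ is also the posterior law of $T$ given that the variance equals $t$.

Both intervals are therefore equal-tailed intervals of the mixture $\int N(\mu(t),v(t))\,\nu(dt)$. For $I^{EB}$, $\nu$ is the point mass at $\hat A$, and we set $\iota=0$. For $I^{HB}$, $\nu$ is the posterior of the variance, and we set $\iota=1$. We write $\av{\cdot}$ and $\var$ for mean and variance under $\nu$, and $E$ for expectation over $r$. If $\omega=0$, the interval is the direct one and has coverage $1-\alpha$. From now on $\omega>0$.

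When $v(A)>0$, put
\[
\xi=\frac{\mu(t)-\mu(A)}{\sqrt{v(A)}},\qquad s=\frac{v(t)}{v(A)}-1 .
\]
Let $[q_-,q_+]$ be the equal-tailed interval of the mixture of $N(\xi,1+s)$. The coverage is then $E\{\Phi(q_+)-\Phi(q_-)\}$.

\begin{lem}\label{mix}
For any mixing law of $(\xi,s)$ with $s>-1$, let $M_l=\av{|\xi|^l+|s|^l}$. Then
\begin{gather}
q_\pm^2\le C(1+\av{|s|}+\av{\xi^2}),\qquad q_\pm=\pm z+\av\xi\pm\tfrac z2\av s+O(M_2),\label{q1}\\
\Phi(q_+)-\Phi(q_-)=1-\alpha+z\phi(z)\Big[\av s-\av s^2+\var\xi-\av\xi^2+\frac{z^2-3}{4}\big(\var s-\av s^2\big)\Big]+O(M_3).\label{q2}
\end{gather}
\end{lem}

\begin{proof}
The first bound is Chebyshev's inequality. If $M_2$ exceeds a fixed positive constant, the other two statements follow from it and from $M_2^{3/2}\le CM_3$. So let $M_2$ be small.

Write $q_+=z+e$ and $e_1=\av{\xi+zs/2}$. The function $\Phi\{(z+e-\xi)/\sqrt{1+s}\}$ of $(e,\xi,s)$ is bounded, and it is smooth near the origin. Its Taylor remainder bounds therefore hold globally. To first order its mean is $\Phi(z)+\phi(z)(e-e_1)+O(e^2+M_2)$. This mean is increasing in $e$, and it crosses $\Phi(z)$ between $e_1-CM_2$ and $e_1+CM_2$. Hence $e=e_1+O(M_2)$. The second-order expansion now gives
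\[
e=e_1+\tfrac12\av{(e_1-\xi)s}-\tfrac{3z}{8}\av{s^2}+\tfrac z2\var(\xi+zs/2)+O(M_3),
\]
and $\Phi(q_+)-\Phi(z)=\phi(z)(e-ze_1^2/2)+O(M_3)$. The same formulas hold for $-q_-$ with $\xi$ replaced by $-\xi$. On adding the two, the terms that are odd in $\xi$ cancel, and the remaining terms give (\ref{q2}).
\end{proof}

\subsection{Moment bounds}

Let $\cI(t)=\frac12\sum(t+d_j)^{-2}\asymp n/(1+t)^2$, and define
\[
\tau=\cI(A)^{-1/2}\asymp\frac{1+A}{\sqrt n},\qquad \delta=t-A,\qquad \varrho=\frac{1+A}{1+t}.
\]
With $p_j(t)=(t+d_j)^{-2}/\{2\cI(t)\}\asymp1/n$, the score is exactly
\begin{equation}\label{score}
(\log L_{RE})'(t)=\cI(t)\{Y(t)-\delta\},\qquad Y(t)=\sum_jp_j(t)(r_j^2-A-d_j).
\end{equation}
Put $\psi(t)=k(t)/t-\iota\,\cI'(t)/\cI(t)$. Our basic identity is
\begin{equation}\label{id}
\av{f\,(\delta-Y)}=\av{(\iota f'+f\psi)/\cI}.
\end{equation}
For $I^{EB}$ it is the likelihood equation multiplied by $f/\cI$. For $I^{HB}$ it follows from $\int_0^\infty(f\tilde LL_{RE}/\cI)'\,dt=0$, an integration by parts in the style of Stein (1981). We use it for locally Lipschitz $f$ on $[0,\infty)$ such that $f$ and $f'$ grow at most polynomially. The boundary term at infinity vanishes for large $n$. The one at zero vanishes if $k>0$ or $f(0)=0$.

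We say that a function $F$ of $(r,t)$ is $O_*(b)$ if, for every $l\ge1$, we have $E\av{|F|^l}\le C_lb^l$ for all $n\ge n_l$. By H\"older's inequality, such bounds can be multiplied. Let
\[
W=1+\frac{\max_l|\sum_{j\le l}(r_j^2-A-d_j)|}{\sqrt n\,(1+A)}+\frac{\max_l|\sum_{j\le l}w_j\sqrt{d_j}\,r_j|}{\sqrt{\omega(1+A)}} .
\]
The inequalities of Doob and Rosenthal give $W=O_*(1)$. Products of powers of $(A+d_j)^{-1}$ and $(t+d_j)^{-1}$ decrease in $j$, so sums with these weights can be bounded in terms of $W$ by Abel summation. In particular, the derivatives of $Y$ satisfy
\begin{equation}\label{Yb}
|Y^{(l)}(t)|\le CW\tau(1+t)^{-l}\qquad(t\ge0,\ l=0,1,2).
\end{equation}

\begin{lem}\label{mom}
Under R1--R3, $\max(\delta,0)=O_*(\tau)$. If $k>0$, then $\delta=O_*(\tau)$ and $\varrho=O_*(1)$.
\end{lem}

\begin{proof}
We always have $\psi(t)\le C/t$. If $k>0$, we also have $\psi(t)\ge-C/(1+t)$. In that case $1/\cI$ and $\delta\psi/\cI$ are both at most $C(\tau^2+\delta^2/n)$. Taking $f=\delta^{2l-1}$ in (\ref{id}) gives
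\[
\av{\delta^{2l}}\le CW\tau\av{|\delta|^{2l-1}}+C_l\tau^2\av{\delta^{2l-2}}+C_l\av{\delta^{2l}}/n .
\]
For large $n$ these moments are finite and the last term can be absorbed on the left. H\"older's inequality then gives $\av{\delta^{2l}}^{1/(2l)}\le C_lW\tau$. With $f=\max(\delta,0)^{2l-1}$ the same argument needs only the upper bound on $\psi$, which proves the first claim.

Next let $\chi=\sum r_j^2/(A+d_j)\sim\chi^2_n$, and note that
\[
Y-\delta=\sum p_j(r_j^2-d_j)-t\ge C^{-1}(1+A)\chi/n-C(1+t).
\]
Taking $f=\varrho^l$ in (\ref{id}) gives $\av{\varrho^l(Y-\delta)}\le C_l\av{\varrho^l(1+t)}$. Hence $(\chi/n)\av{\varrho^l}\le C_l\av{\varrho^{l-1}}$, and $\av{\varrho^l}^{1/l}\le C_ln/\chi=O_*(1)$.
\end{proof}

In what follows, $v$, $v'$, $v''$ and $\mu'$ without an argument are evaluated at $A$. Put
\[
\lambda=\tau v'/v,\qquad \epsilon=\tau/A .
\]
We have $v'\asymp\omega/(1+A)^2$ and $|v''|\le Cv'/(1+A)$. Since $v(\cdot)$ is concave and nonnegative, $\lambda\le\epsilon$. Also $n^{-1/2}\le C\epsilon$. Apply the identity
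\[
\frac1{t+d}=\frac1{A+d}-\frac{\delta}{(A+d)(t+d)}
\]
repeatedly in $v(t)$ and $\mu(t)$. For $k>0$, Lemma \ref{mom} and Abel summation then give
\begin{align}
s&=O_*(\lambda),& s&=\frac{v'\delta+v''\delta^2/2}{v}+O_*(\lambda n^{-1})=\frac{\lambda\delta}{\tau}+O_*(\lambda n^{-1/2}),\label{sb}\\
\xi&=O_*(\lambda^{1/2}n^{-1/4}),& \xi&=\frac{\mu'\delta}{\sqrt v}+O_*(\lambda^{1/2}n^{-3/4}).\label{xb}
\end{align}

\subsection{Away from the boundary}

The next expansion has an error that is small \emph{relative} to its leading factor $\lambda\epsilon$, uniformly in the target and in $A\gg n^{-1/2}$. This allows us to read off the sign of the coverage error.

\begin{lem}\label{int}
Let $\tilde L(A)=A^k$ with $k>0$. For large $n$ and $\epsilon\le1$, we have $E\av s=O(\lambda\epsilon)$, and the coverage is
\[
1-\alpha+z\phi(z)\lambda\epsilon\{\Delta+O(\epsilon)\},\qquad \Delta=A\psi(A)+\frac{Av''}{v'}-k_0\frac{Av'}{v}.
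\]
\end{lem}

\begin{proof}
Here $\psi>0$. Choose $0\le f\le1$ equal to $1$ on $[0,A/4]$ and to $0$ beyond $A/2$, with $|f'|\le C/A$. Since $1\{t\le A/2\}\le4\epsilon^2(\delta/\tau)^2$, identity (\ref{id}) gives
\[
\av{1\{t\le A/4\}\psi/\cI}\le\av{1\{t\le A/2\}(|\delta-Y|+C\tau\epsilon)}=O_*(\tau\epsilon^2).
\]
For $t\ge A/4$ we have $|(\psi/\cI)'|\le C/\{t^2\cI(t)\}\le C\epsilon^2$, because $t^2\cI(t)$ is increasing. Combining the two ranges, and using $|\delta|\le A$ on the first, we obtain
\begin{equation}\label{psib}
\av{\psi/\cI}=\tau^2\psi(A)+O_*(\tau\epsilon^2),\qquad \av{\delta\psi/\cI}=O_*(\tau^2\epsilon).
\end{equation}
Note that $\tau^2\psi(A)=O(\tau\epsilon)$. Also $\av{1/\cI}=\tau^2+O_*(\tau^2\epsilon)$, because $|(1/\cI)'|\le C(1+t)/n$.

Put $Y_0=Y(A)$ and $Y_1=Y'(A)=O_*(n^{-1/2})$. By (\ref{Yb}),
\[
|Y(t)-Y_0-Y_1\delta|\le CW\tau\delta^2/(1+A)^2=O_*(\tau/n).
\]
This is Taylor's theorem when $\varrho\le2$. When $\varrho>2$ we have $|\delta|\asymp1+A$, and it suffices to bound the three terms separately. Direct calculation gives
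\[
EY_0=0,\qquad EY_0^2=\tau^2,\qquad EY_0Y_1=2\sum p_j(A)p_j'(A)(A+d_j)^2=\tau^2\sum p_j'(A)=0 .
\]

With $f=1$, (\ref{id}) and (\ref{psib}) give $\av\delta=Y_0+Y_1\av\delta+\tau^2\psi(A)+O_*(\tau\epsilon^2)$. With $f=\delta$, they give $\av{\delta^2}=Y_0\av\delta+\iota\tau^2+O_*(\tau^2\epsilon)$. It follows that
\[
\av\delta=Y_0+O_*(\tau\epsilon),\qquad E\av\delta=\tau^2\psi(A)+O(\tau\epsilon^2),\qquad \var\delta=\iota\tau^2+O_*(\tau^2\epsilon).
\]

Next, $E\mu'^2=\sum w_j^2d_j(A+d_j)^{-3}=-v''/2$. Also $E\mu'^2Y_0^2=\tau^2E\mu'^2\{1+O(n^{-1})\}$. Indeed, the terms in $r_jr_l$ with $j\ne l$ vanish by symmetry, and $Er_j^2Y_0^2=(A+d_j)\tau^2\{1+O(n^{-1})\}$. Substituting in (\ref{sb})--(\ref{xb}), we find that, up to errors $O(\lambda\epsilon^2)$,
\begin{gather*}
E\av s=\lambda\tau\psi(A)+(1+\iota)\frac{\tau^2v''}{2v},\qquad E\av s^2=\lambda^2,\qquad E\var s=\iota\lambda^2,\\
E(\var\xi-\av\xi^2)=(1-\iota)\frac{\tau^2v''}{2v}.
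\end{gather*}
Finally $EM_3\le C(\lambda^3+\lambda^{3/2}n^{-3/4})\le C\lambda\epsilon^2$. The result follows from (\ref{q2}), since $1+(1-\iota)(z^2-3)/4=k_0$.
\end{proof}

For an area with negligible leverage, formally solving $\Delta=0$ for $\tilde L$ recovers the factor in Corollary 1(b) of Hirose (2017) and the prior of Sen et al.\ (2025).

\subsection{Near the boundary}

\begin{lem}\label{bd}
Assume R1--R3. Consider a sequence with $n\to\infty$, $A/\tau\to a<\infty$ and $v(0)/\{\tau v'(0)\}\to\gamma\in[0,\infty]$. Then $\hat x=\{A+Y(A)\}/\tau$ converges in law to $N(a,1)$, and the following hold.
\begin{enumerate}
\item[(1)] If $\gamma<\infty$, the interval for $\{T-\mu(A)\}/\sqrt{\tau v'(0)}$ has endpoints $\pm\sqrt{Q_\gamma(\hat x)}+o_p(1)$, and its coverage tends to $\Gamma(a,\gamma)$.
\item[(2)] If $\gamma=\infty$ and $k>0$, then $\lambda\to0$ and the coverage eventually exceeds $1-\alpha$.
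\end{enumerate}
\end{lem}

\begin{proof}
Here $A\to0$ and $\tau\asymp n^{-1/2}$. The limit law of $\hat x$ follows from Lyapunov's theorem. Write $t=\tau g$. By (\ref{score}) and (\ref{Yb}), uniformly for bounded $g$,
\[
\frac{d}{dg}\log L_{RE}(\tau g)=\hat x-g+o_p(1).
\]
The first claim of Lemma \ref{mom} gives $g=O_*(1)$ under $\nu$.

For $I^{EB}$, the likelihood equation becomes $g-\hat x+o_p(1)=\{k+o_p(1)\}/g$. Hence $\hat A/\tau=\hat a_k(\hat x)+o_p(1)$. For $I^{HB}$, R3 gives $\tilde L(\tau g)/\tilde L(\tau)\to g^k$ locally uniformly on $(0,\infty)$. On $(0,1)$ this ratio is eventually at most $g^{k'}$ for some $k'>-1$. Together with the tightness of $g$, this shows that the law of $g$ under $\nu$ differs from $\nu_{\hat x}$ by $o_p(1)$ in total variation.

Let $\gamma<\infty$. Uniformly for bounded $g$,
\[
\frac{v(\tau g)}{\tau v'(0)}\to\gamma+g,\qquad \frac{\mu(\tau g)-\mu(A)}{\sqrt{\tau v'(0)}}=O_p(\sqrt\tau).
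\]
The distribution function of the rescaled mixture therefore differs by $o_p(1)$ from that of $\sqrt{g+\gamma}\,Z$ with $g\sim\nu_{\hat x}$. The latter is strictly increasing and is jointly continuous in its argument and in $\hat x$. This gives the endpoints. The rescaled target is independent of $r$ and is centred normal with variance tending to $a+\gamma$, which gives the coverage. The case $a+\gamma=0$ is included, since $Q_0>0$.

Let $\gamma=\infty$. Then $\lambda\le\tau v'(0)/v(0)\to0$. By (\ref{q2}), (\ref{sb}) and (\ref{xb}), the coverage is $1-\alpha+z\phi(z)\lambda\{E\av\delta/\tau+o(1)\}$. By uniform integrability, $E\av\delta/\tau\to E\int g\,\nu_{a+N}(dg)-a$. This limit is positive, because for $k>0$ both choices of $\nu_x$ satisfy $\int g\,d\nu_x=x+k\int g^{-1}d\nu_x>x$.
\end{proof}

\subsection{Theorem \ref{t1} and Corollary \ref{c1}}

Let $k\ge k_0$, and take any sequence of designs, targets and parameters with $n\to\infty$. After passing to a subsequence, either $\epsilon\to0$ or Lemma \ref{bd} applies. If $\epsilon\to0$ or $\gamma=\infty$, then $\lambda\to0$. In that case (\ref{q1}), (\ref{sb}) and (\ref{xb}) give $q_\pm\to\pm z$ in probability, and the coverage tends to $1-\alpha$. Otherwise the coverage tends to $\Gamma(a,\gamma)$, which exceeds $1-\alpha$ by Theorem \ref{t4}(1). This proves asymptotic validity.

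Let $k<k_0$. By Theorem \ref{t4}(2) we can fix $a>0$ with $\Gamma(a,0)=1-\alpha'<1-\alpha$. For area $i$,
\[
v(0)=x_i'(X'D^{-1}X)^{-1}x_i/D_i\le Rh_i .
\]
If $h_i=o(n^{-1/2})$, then $\omega\to1$, and Lemma \ref{bd}(1) applies with $\gamma=0$ at $A=a\,\cI(0)^{-1/2}$. This completes the proof of Theorem \ref{t1}.

We turn to Corollary \ref{c1}(a). The interval $I_i^{(c)}$ is $I^{EB}$ with $\tilde L=A^{k_0}(A+D_i)^{2-k_0}$. The interval $I_i^{NAS0}$ is $I^{EB}$ with $\tilde L=A^{k_0}$, except that $(2-k_0)g_{3i}(\hat A)$ is added to $G_c(\hat A)$, where $g_{3i}=2B_i^2/\{(A+D_i)\mathrm{tr}(V^{-2})\}$. We have $g_{3i}(\hat A)/G_c(\hat A)\le C/(m\hat A)$. For any positive power of $A$ as the factor, this ratio tends to zero in probability along the subsequences above: either $\hat A/A\to1$ with $A\gg n^{-1/2}$, or $\hat A/\tau$ has a positive limit in law. So the added term changes no limit. The rescaled endpoints of $I_i^{(c)}$ and $I_i^{NAS0}$ agree up to $o_p(1)$, and hence $I_i^{NAS}$, which always equals one of them, has the same limiting coverage.

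For (b)--(d), each weight satisfies R3. The order is $1$ in (b) and (d). In (c) it is $0$ for the first three priors and $-1/2$ for the last two. \qed

\subsection{Theorem \ref{t2}}

Let $A>0$, and let $\bar B$ be the mean of the numbers $d_j/(A+d_j)$ under weights proportional to $w_j^2d_j/(A+d_j)^2$. Then $Av''/v'=-2(1-\bar B)$. Jensen's inequality gives $v\ge\sum w_j^2A/(A+d_j)\ge Av'/\bar B$. Also $\bar B\ge D_L/(A+D_L)$ and $-A\cI'(A)/\cI(A)\ge2A/(A+D_U)$. Therefore
\begin{equation}\label{low}
\Delta\ge k-2(1-\bar B)-k_0\bar B\quad\text{for }I^{EB},\qquad
\Delta\ge k-1-\Big(\frac{A}{A+D_L}-\frac{2A}{A+D_U}\Big)\quad\text{for }I^{HB}.
\end{equation}
If $R\le2$, the supremum over $A>0$ of the last bracket is $0$. If $R>2$, it is $(\sqrt R-\sqrt2)^2/(R-1)$, attained at $A/D_L=(R-\sqrt{2R})/(\sqrt{2R}-1)$. So $\Delta\ge k-k_1$ for both intervals.

Let $k>k_1$, so that also $k>k_0$. Suppose that the coverage is below $1-\alpha$ along a sequence with $n\to\infty$, and pass to a subsequence as before. If $\epsilon\to0$, Lemma \ref{int} gives a contradiction. If $\gamma=\infty$, Lemma \ref{bd}(2) does. If $\gamma<\infty$, Lemma \ref{bd}(1) and Theorem \ref{t4}(1) do. The same argument applies when $\alpha$ varies along the sequence and converges within the given compact set. By scale equivariance, $n_0$ depends on $D_L$ and $D_U$ only through $R$. This proves (1).

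For (2), the case $k\le0$ follows from Theorem \ref{t1}, so let $0<k<k_1$. Take a common mean, $D_1=D_L$, $D_2=\cdots=D_m=D_U$, the target $\theta_1$, and a fixed $A>0$. At least $n-1$ of the $d_j$ equal $D_U$. The function $g_{21}$ and its first two derivatives are $O(m^{-1})$. Hence $\Delta$ tends to the right-hand side in (\ref{low}), with $\bar B=D_L/(A+D_L)$. The infimum of this limit over $A>0$ is $k-k_1<0$. Choose $A$ for which it is negative and apply Lemma \ref{int}. \qed

\subsection{Theorem \ref{t3}}

Let $\ell$ be the expected length divided by $2z$, and put $\epsilon_1=\min(\epsilon,1)$. We have $E\av s=O(\lambda\epsilon_1)$ by Lemma \ref{int} and (\ref{sb}). If $\lambda\le1$, then $\lambda\le\epsilon_1$ and $EM_2\le C(\lambda^2+\lambda n^{-1/2})\le C\lambda\epsilon_1$. The second part of (\ref{q1}) then gives $\ell^2\le v(1+C\lambda\epsilon_1)$. If $\lambda>1$, then $\epsilon_1=1$, and the first part of (\ref{q1}) gives $\ell^2\le Cv\lambda=Cv'\tau$. This use of Chebyshev's inequality does not require division by $v$, so it also covers $v=0$. In all cases
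\[
\ell^2\le v+Cv'\tau\epsilon_1 .
\]
For $0\le b\le1+A$ we have $v(A+b)\ge v+v'b/C$. Take $b$ to be a large fixed multiple of $\tau\epsilon_1$, which is at most $1+A$ for large $n$. Then $\ell^2\le v(A+b)$, as required. \qed

\section{Proof of Theorem \ref{t4}}

Put $\kappa=1+z^2$ and $\rho=z^2/\kappa$. Let $S$ and $f$ be the survival function and density of $Z^2$. Thus $f(y)\propto y^{-1/2}e^{-y/2}$, $S$ is convex, and $S(z^2)=\alpha$.

For $x>-\sqrt\kappa$ there are unique positive $b=b(x)$ and $u=u(x)$ such that
\[
x=b-u,\qquad u(2b+u)=\kappa .
\]
As $x$ increases, $u$ decreases from $\sqrt\kappa$ to $0$. The maximum in (\ref{env}) is attained at $t=b$, so
\[
Q=z^2b(1-u^2/\kappa)=2\rho b^2u .
\]
For $x\le-\sqrt\kappa$ we have $Q=0$. The defining equations give
\begin{equation}\label{rel}
\frac{u'}{u}=-\frac1{b+2u},\qquad \frac{Q'}{Q}=\frac1b,\qquad u-\rho u=\frac1{2b+u}.
\end{equation}
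Also $Q(x)/x\to z^2$ as $x\to\infty$.

\subsection{The curve $Q$ has coverage above $1-\alpha$}

For $a>0$ let $M(a)=E\,S\{Q(a+N)/a\}$ be its non-coverage probability. The function $\sqrt Q$ is Lipschitz, so we may differentiate under the expectation:
\[
M'(a)=\frac1{a^2}\int_{-\sqrt\kappa}^\infty\phi(x-a)f(Q/a)\,Q\,\frac{b-a}{b}\,dx .
\]
Since $\sqrt Q/b=\sqrt{2\rho u}$, this is a positive multiple of $\int(b-a)J\,dx$, where
\[
J(x)=\sqrt u\,\exp\Big\{-\frac{(x-a)^2}{2}-\frac{Q}{2a}\Big\}.
\]
By (\ref{rel}),
\[
\frac{J'}{J}=-(b-a)\Big(1+\frac{\rho u}{a}\Big)+\frac1{2b+u}-\frac1{2b+4u}>-(b-a)\Big(1+\frac{\rho u}{a}\Big).
\]
The function $\zeta(x)=a/(a+\rho u)$ is positive and increasing. Hence
\[
\int_{-\sqrt\kappa}^\infty(b-a)J\,dx>-\int_{-\sqrt\kappa}^\infty\zeta J'\,dx=(\zeta J)(-\sqrt\kappa)+\int_{-\sqrt\kappa}^\infty\zeta'J\,dx>0 .
\]
So $M$ is strictly increasing. Since $M(a)\to\alpha$ as $a\to\infty$,
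\begin{equation}\label{F}
\Pr\{aZ^2\le Q(a+N)\}>1-\alpha\qquad\text{for all }a>0.
\end{equation}

\subsection{The plug-in interval lies above $Q$}

Let $k=k_0=\kappa/4$, $x>-\sqrt\kappa$ and $\hat a=\hat a_k(x)$. Then $x=\hat a-\kappa/(4\hat a)$, so
\[
u^2=\Big\{(b-\hat a)+\frac{\kappa}{4\hat a}\Big\}^2\ge\frac{\kappa(b-\hat a)}{\hat a}.
\]
It follows that $Q\le z^2b(2\hat a-b)/\hat a\le z^2\hat a=Q_0(x)$.

\subsection{The credible interval lies above $Q$}

Let $k=1$, and put
\[
\Psi(x)=\int_0^\infty t\phi(t-x)\,dt,\qquad U(x)=\frac1{\Psi(x)}\int_0^\infty t\phi(t-x)S\{Q(x)/t\}\,dt .
\]
The inequality $Q_0\ge Q$ is equivalent to $U\ge\alpha$. The function $U$ is continuous, equals $1$ for $x\le-\sqrt\kappa$, and tends to $\alpha$ as $x\to\infty$. If the inequality fails, $U$ therefore has a minimum at some $x>-\sqrt\kappa$, with $U(x)<\alpha$ and $U'(x)=0$. Fix this $x$. We show that in fact $U'(x)<0$.

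Let $H=\phi/(1-\Phi)$ be the normal hazard function, and put $\eta=\Psi(x)/\Phi(x)=x+H(-x)$. The mean of $1/t$ under $\nu_x$ is $1/\eta$. Jensen's inequality gives $S(Q/\eta)\le U(x)<S(z^2)$, and so
\begin{equation}\label{beta}
b>Q/z^2>\eta .
\end{equation}

Write $j(t)=\phi(t-x)f(Q/t)$. Differentiate $\Psi U$ in $x$, integrate by parts in $t$, and use $\Psi'=\Phi$ and $Q'=Q/b$. The result is
\begin{equation}\label{U}
\Psi U'=\int_0^\infty\phi(t-x)\Big(1-\frac t\eta\Big)S(Q/t)\,dt+Q\int_0^\infty j(t)\,\frac{b-t}{bt}\,dt .
\end{equation}

\emph{The first integral.} Direct integration gives
\[
\int_0^t\phi(y-x)\Big(1-\frac y\eta\Big)dy=\frac{\phi(t-x)}{\eta}\Big\{1-\frac{H(-x)}{H(t-x)}\Big\},
\]
which vanishes at $t=0$ and at infinity. The function $H$ is convex on $\mathbb R$ (Sampford 1953), and $H'(-x)=\eta H(-x)$. Hence $H(t-x)\ge(1+\eta t)H(-x)$, and the expression in braces is at least $\eta t/(1+\eta t)$. The derivative of $S(Q/t)$ in $t$ is $Qf(Q/t)/t^2$. Integration by parts now shows that the first integral in (\ref{U}) is at most
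\begin{equation}\label{first}
-Q\int_0^\infty\frac{j(t)}{t(1+\eta t)}\,dt .
\end{equation}

\emph{The second integral.} We have $j(t)\propto t^{1/2}\exp\{-(t-x)^2/2-\rho b^2u/t\}$. By (\ref{rel}),
\[
\frac{j'(t)}{j(t)}=(b-t)\Big\{1+\frac{\rho u(b+t)}{t^2}+\frac1{2bt}\Big\}+\frac1{2b}-\frac1{2b+u}.
\]
The last two terms have a positive sum. Thus $j(t)(b-t)/(bt)<\sigma(t)j'(t)$, where
\[
\sigma(t)=\frac1b\Big(t+\rho u+\frac1{2b}+\frac{\rho ub}{t}\Big)^{-1}.
\]
Moreover, by (\ref{beta}),
\[
-\sigma'(t)\le\frac1{b\{t+1/(2b)\}^2}\le\frac1{t(1+bt)}\le\frac1{t(1+\eta t)} .
\]
Since $\sigma j$ vanishes at $0$ and at infinity,
\[
\int_0^\infty j(t)\,\frac{b-t}{bt}\,dt<-\int_0^\infty\sigma'(t)j(t)\,dt\le\int_0^\infty\frac{j(t)}{t(1+\eta t)}\,dt .
\]
Together with (\ref{U}) and (\ref{first}), this gives $U'(x)<0$, a contradiction. Hence $Q_0\ge Q$.

\subsection{Theorem \ref{t4}(1)}

Let $k\ge k_0$ and $\gamma\ge0$. We claim that $Q_\gamma(x)\ge Q(x+\gamma)$.

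For $I^{EB}$, the function $\hat a_k(x)$ increases in $k$ and has slope less than one in $x$. So $\hat a_k(x)+\gamma\ge\hat a_{k_0}(x+\gamma)$, and Section B.2 applies.

For $I^{HB}$, the density of $t+\gamma$ at $y$ is proportional to $(y-\gamma)_+^k\phi(y-x-\gamma)$. Its ratio to $y\phi(y-x-\gamma)$ is nondecreasing in $y>0$, because $k\ge1$. Hence $t+\gamma$ is stochastically at least as large as a draw from the posterior of order one at $x+\gamma$, and Section B.3 applies.

The claim and (\ref{F}), with $a+\gamma$ in place of $a$, give $\Gamma(a,\gamma)>1-\alpha$ when $a+\gamma>0$. Finally, $\Gamma(0,0)=1$.

\subsection{Theorem \ref{t4}(2)}

As $x\to\infty$, the law $\nu_x$ has mean $x+k/x+o(1/x)$, variance $\iota+o(1)$, and a bounded third absolute moment about $x$. For $I^{EB}$ this follows from the formula for $\hat a_k$. For $I^{HB}$ it follows by expanding $(t/x)^k$ on $|t-x|\le x/2$, since the rest of each integral is exponentially small. The family $\nu_x$ is stochastically increasing in $x$, so the event $a+N<a/2$ contributes an exponentially small amount to the expectations below.

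Apply (\ref{q2}) with $\xi=0$ and $s=t/a-1$, where $t\sim\nu_{a+N}$. Up to errors $o(a^{-2})$,
\[
E\av s=k/a^2,\qquad E\av s^2=1/a^2,\qquad E\var s=\iota/a^2,
\]
and $EM_3=O(a^{-3})$. Therefore
\[
\Gamma(a,0)-(1-\alpha)=\frac{z\phi(z)}{a^2}\Big\{k-1-(1-\iota)\frac{z^2-3}{4}+o(1)\Big\}=\frac{z\phi(z)}{a^2}\{k-k_0+o(1)\}.
\]
This completes the proof. \qed

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bochkina, N.\,A. and Green, P.\,J. (2014). The Bernstein--von Mises theorem and nonregular models. \emph{Ann. Statist.} 42, 1850--1878.
\item Burris, K. and Hoff, P. (2020). Exact adaptive confidence intervals for small areas. \emph{J. Surv. Stat. Methodol.} 8. arXiv:1809.09159.
\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. \emph{Ann. Statist.} 36, 1221--1245.
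\item Datta, G.\,S., Ghosh, M. and Mukerjee, R. (2000). Some new results on probability matching priors. \emph{Calcutta Statist. Assoc. Bull.} 50, 179--192.
\item Datta, G.\,S., Rao, J.\,N.\,K. and Smith, D.\,D. (2005). On measuring the variability of small area estimators under a basic area level model. \emph{Biometrika} 92, 183--196.
\item Diao, L., Smith, D.\,D., Datta, G.\,S., Maiti, T. and Opsomer, J.\,D. (2014). Accurate confidence interval estimation of small area parameters under the Fay--Herriot model. \emph{Scand. J. Statist.} 41, 497--515.
\item Ekvall, K.\,O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.
\item Fay, R.\,E. and Herriot, R.\,A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} 74, 269--277.
\item Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. \emph{Bayesian Anal.} 1, 515--534.
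\item Hirose, M.\,Y. (2017). Non-area-specific adjustment factor for second-order efficient empirical Bayes confidence interval. \emph{Comput. Statist. Data Anal.} 116, 67--78. arXiv:1607.04407.
\item Li, H. and Lahiri, P. (2010). An adjusted maximum likelihood method for solving small area estimation problems. \emph{J. Multivariate Anal.} 101, 882--892.
\item Marchand, \'E. and Strawderman, W.\,E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. \emph{IMS Lecture Notes Monogr. Ser.} 50, 112--126.
\item Morris, C.\,N. (1983). Parametric empirical Bayes inference: theory and applications. \emph{J. Amer. Statist. Assoc.} 78, 47--55.
\item Morris, C. and Tang, R. (2011). Estimating random effects via adjustment for density maximization. \emph{Statist. Sci.} 26, 271--287.
\item Nguyen, H.\,D. and Gupta, M. (2023). Finite sample inference for empirical Bayesian methods. arXiv:2302.14531.
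\item Sampford, M.\,R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.
\item Sen, A., Hirose, M.\,Y. and Lahiri, P. (2025). Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation. arXiv:2511.13037.
\item Stein, C.\,M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Syring, N., Miguez, F. and Niemi, J. (2022). Valid predictions of random quantities in linear mixed models. arXiv:2202.01848.
\item Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. \emph{Ann. Statist.} 42, 1233--1261.
\end{description}

\end{document}
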